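\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{statementA}{Statement A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rV}{\mathrm{Var}}
\newcommand{\rC}{\mathrm{Cov}}

\begin{document}

\title{A Short Proof of Remainder Bounds\\ for the Multinomial Allocation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ balls fall independently into $N$ boxes, none of which has probability above $1/2$. We bound the remainders of order $n^{-2}$ in the means, variances and covariances of the occupancy proportions by using one recurrence twice. This gives a short proof of a corrected form of a theorem of Sagitov, with polynomial constants in place of exponential ones. The theorem as originally printed is false in four places. We give a counterexample for each, and otherwise recover its bounds with their original constants.
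\end{abstract}

\section{Introduction}

The occupancy problem asks how many boxes receive a prescribed number of balls in a random allocation \cite{F,KSC}. In the multinomial model, $n\ge1$ balls choose independently among $N$ boxes with probabilities $q_1\ge\cdots\ge q_N>0$. Write $\hat q_r$ for the fraction of boxes that receive exactly $r$ balls. Following Sagitov \cite{S}, let $X$ be uniform on $\{1,\ldots,N\}$ and put
\[
\xi=nq_X,\qquad \alpha=\rE[\xi]=\frac nN,\qquad \beta=nq_1,\qquad p_r(x)=\frac{x^r}{r!}e^{-x}.
\]
Kolchin, Sevast'yanov and Chistyakov \cite[Ch.~III.1, Theorem~5]{KSC} found the asymptotics of the first two moments of the $\hat q_r$ when $\alpha$ and $\beta$ stay bounded away from zero and infinity. The main theorem of \cite{S} asserts the following non-asymptotic version.

\begin{statementA}[{\cite[Theorem 1]{S}, as printed}]
For $0\le r,t\le n$, with $r\ne t$ in \eqref{A3},
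\begin{align}
\rE[\hat q_r]&=\rE[p_r(\xi)]+(2n)^{-1}\rE[p_r(\xi)(r-(\xi-r)^2)]+n^{-2}R_1(n,r),\label{A1}\\
\rV[\hat q_r]&=n^{-1}\alpha\rE[p_r(\xi)(1-p_r(\xi))]-n^{-1}(\rE[p_r(\xi)(\xi-r)])^2\nonumber\\
&\qquad+n^{-2}\big(R_2(n,r,r)+\alpha R_1(n,r)\big),\label{A2}\\
\rC[\hat q_r,\hat q_t]&=-n^{-1}\alpha\rE[p_r(\xi)p_t(\xi)]-n^{-1}\rE[p_r(\xi)(\xi-r)]\,\rE[p_t(\xi)(\xi-t)]\nonumber\\
&\qquad+n^{-2}R_2(n,r,t).\label{A3}
\end{align}
If $q_1\le1/4$ and $u=\max(r,t)$, then
\begin{align}
-\beta^r(r^32^{r-1}+4)&\le r!\,R_1(n,r)\le\beta^rr^2(2r^2+4\beta^2),\label{A4}\\
-\beta^{2u}L_2(u,\beta)&\le r!\,t!\,R_2(n,r,t)\le\beta^{2u}K_2(u,\beta),\label{A5}
\end{align}
where
\begin{align*}
L_2(u,\beta)&=12+2\beta+5(u^3+\beta)2^u+\beta^2(u^2+1),\\
K_2(u,\beta)&=8+12u^32^u+4\beta u+\beta^22^{2u+6}u^2.
\end{align*}
\end{statementA}

Formulas \eqref{A1}--\eqref{A3} define the remainders, so the content lies in \eqref{A4} and \eqref{A5}. Statement~A is false as it stands, and we prove it with the following amendments. Section~\ref{counter} shows that none of them can be omitted.
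\begin{itemize}
\item[(i)] In \eqref{A2}, $R_1(n,r)$ is replaced by $R_0(n,r):=n(\rE[\hat q_r]-\rE[p_r(\xi)])$.
\item[(ii)] In \eqref{A5}, $\beta^{2u}$ is replaced by $\beta^{r+t}$. Nothing is lost when $r=t$ or $\beta\ge1$.
\item[(iii)] For $r=0$, the upper bound $0$ in \eqref{A4} is replaced by $2$.
\item[(iv)] For $r=t=0$, the upper bound $8$ in \eqref{A5} is replaced by $7+\alpha$.
\end{itemize}
Amendment (i) is already made in the revised version \cite{S2}. That version also replaces \eqref{A4} and \eqref{A5} by bounds for $q_1\le1/2-\epsilon$, whose constants are left unspecified except in the case of empty boxes.

The proofs in \cite{S} and \cite{S2} each use five lemmas. They expand $n!/(n-r)!$ and $(1-x/n)^{n-r}$ separately, the latter by repeated use of Taylor's theorem, and then multiply the expansions and collect terms. Here the two factors are kept together. The scaled first-order error of their product satisfies a simple recurrence, and the second-order error satisfies a recurrence of the same form. One lemma then bounds both errors, and one algebraic identity gives the covariances.

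The ingredients are classical. The recurrence comes from the ratio of consecutive binomial probabilities, from which Feller derives the Poisson limit \cite[Ch.~VI.5]{F}. Reusing such an identity to reach the next order is in the spirit of Barbour's expansions by the Stein--Chen method \cite{B}. The correction term in \eqref{A1} is the first one in Charlier's expansion; see \cite{ZH}. The reduction of the moments to one and two random boxes follows \cite{KSC,S}. No result from these works is assumed below.

\section{Main result}

From now on, $R_2(n,r,r)$ is defined by \eqref{A2} with amendment (i). Put
\[
a_m=1+\binom m2\quad(m\ge0),\qquad b_0=2,\qquad b_m=(1+a_m)^2\quad(m\ge1).
\]

\begin{theorem}\label{main}
Let $0\le r,t\le n$. For arbitrary box probabilities,
\begin{equation}\label{T1}
|R_0(n,r)|\le\frac{\beta^r}{r!}\,a_r,\qquad |R_1(n,r)|\le\frac{\beta^r}{r!}\,b_r,\qquad |R_1(n,1)|\le\beta(2+\beta^2).
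\end{equation}
If $q_1\le1/2$, then both for $r=t$ and for $r\ne t$,
\begin{equation}\label{T2}
|R_2(n,r,t)|\le\frac{\beta^{r+t}}{r!\,t!}\big(b_{r+t}+b_r+b_t+a_ra_t+\alpha a_{r+t}\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Statement A with amendments \textup{(i)--(iv)} is true, and its assumption $q_1\le1/4$ can be relaxed to $q_1\le1/2$.
\end{corollary}

Theorem~\ref{main} also gives the bounds of \cite[Theorem~1]{S2}, with explicit constants that do not depend on $\epsilon$.

\medskip
\noindent\textbf{Example.} For empty boxes and $q_1\le1/2$, Theorem~\ref{main} yields
\begin{align*}
\big|\rE[\hat q_0]-\rE[e^{-\xi}]+(2n)^{-1}\rE[\xi^2e^{-\xi}]\big|&\le2n^{-2},\\
\big|\rV[\hat q_0]-n^{-1}\alpha\rE[e^{-\xi}(1-e^{-\xi})]+n^{-1}(\rE[\xi e^{-\xi}])^2\big|&\le(7+2\alpha)n^{-2}.
\end{align*}
The corresponding constants in \cite[Corollary~1]{S2}, for $q_1\le1/4$, are $11$ and $31+4\alpha$.

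\section{An auxiliary result}

Fix $n$. For $0\le x\le n$, with the convention $0^0=1$, let
\[
g_m(x)=\frac{n!}{(n-m)!\,n^m}\Big(1-\frac xn\Big)^{n-m}\quad(0\le m\le n),\qquad g_m(x)=0\quad(m>n).
\]
Set $c_m(x)=\frac12(m-(x-m)^2)$, and define the errors $d_m$ and $\rho_m$ by
\begin{equation}\label{def}
g_m(x)=e^{-x}+n^{-1}d_m(x),\qquad d_m(x)=c_m(x)e^{-x}+n^{-1}\rho_m(x).
\end{equation}

\begin{lemma}\label{lem}
For all $m\ge0$ and $0\le x\le n$,
\[
|d_m(x)|\le a_m,\qquad |\rho_m(x)|\le b_m.
\]
In addition, $|d_1(x)|\le x$ and $|\rho_1(x)|\le2+x^2$.
\end{lemma}

\begin{proof}
The identity $(n-x)g_{m+1}=(n-m)g_m$ holds for every $m\ge0$ and can be written as
\begin{equation}\label{rec1}
d_{m+1}-d_m=xg_{m+1}-mg_m.
\end{equation}
Subtracting $(c_{m+1}-c_m)e^{-x}=(x-m)e^{-x}$ and multiplying by $n$ gives
\begin{equation}\label{rec2}
\rho_{m+1}-\rho_m=xd_{m+1}-md_m.
\end{equation}
We bound $g$, $d$ and $\rho$ in turn. Write $q=x/n$.

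Since $n!\,n^i\le(n+i)!$ for every integer $i\ge-n$, we have for $m\le n$ and $k=0,1,2$,
\begin{equation}\label{g}
0\le x^kg_m\le k!\binom{n-m+k}{k}q^k(1-q)^{n-m}\le k!,
\end{equation}
because a binomial probability is at most $1$. For $m>n$, the bound $0\le x^kg_m\le k!$ is trivial.

Next, $1\ge e^x(1-q)^n\ge(1-q^2)^n\ge1-x^2/n$, which is the classical inequality \cite[\S12.2]{WW}
\begin{equation}\label{d0}
-x^2e^{-x}\le d_0\le0.
\end{equation}
Sum \eqref{rec1}, using \eqref{g}, \eqref{d0}, $x^2e^{-x}\le1$ and $x^3e^{-x}\le2$. This gives
\[
-1-\binom m2\le d_m\le m,\qquad -2-\binom m2\le xd_m\le2m.
\]
As $m\le a_m$, it follows that $|d_m|\le a_m$ and $|xd_m|\le2a_m$.

Finally, $e^x\rho_0=n^2(e^xg_0-1)+nx^2/2$ vanishes at $x=0$. Since $g_0'=-g_1$ and $n(g_1-g_0)=xg_1$, its derivative is $-xd_1e^x$, which has modulus at most $2e^x$. Hence $|\rho_0|\le2$. By \eqref{rec2},
\[
|\rho_{m+1}|\le|\rho_m|+2a_{m+1}+ma_m.
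\]
Thus $|\rho_1|\le4=b_1$ and $|\rho_2|\le9=b_2$. Induction does the rest, since for $m\ge2$,
\[
b_{m+1}-b_m=m(2+a_m+a_{m+1})\ge2a_{m+1}+ma_m.
\]
The two additional bounds follow from $d_1=d_0+xg_1\in[-x,x]$ and $\rho_1=\rho_0+xd_1$.
\end{proof}

\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

Let $Z_k$ be the number of balls in box $k$, and put $x_k=nq_k$ and $w_r(x)=x^r/r!$. Then $\hat q_r=N^{-1}\sum_k1_{\{Z_k=r\}}$, and the multinomial distribution gives, for $k\ne l$,
\begin{equation}\label{prob}
\rP(Z_k=r)=w_r(x_k)g_r(x_k),\qquad \rP(Z_k=r,Z_l=t)=w_r(x_k)w_t(x_l)g_{r+t}(x_k+x_l).
\end{equation}
The second formula includes the case $r+t>n$, where both sides vanish.

\subsection*{Proof of (\ref{T1})}

By \eqref{prob}, $\rE[\hat q_r]=\rE[w_r(\xi)g_r(\xi)]$. Substituting \eqref{def} shows that
\begin{equation}\label{R01}
R_0(n,r)=\rE[w_r(\xi)d_r(\xi)],\qquad R_1(n,r)=\rE[w_r(\xi)\rho_r(\xi)].
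\end{equation}
Since $0\le\xi\le\beta\le n$, Lemma~\ref{lem} gives \eqref{T1}.

\subsection*{Proof of (\ref{T2})}

Let $\eta$ be an independent copy of $\xi$. As $q_1\le1/2$, both $\xi+\eta$ and $2\xi$ lie in $[0,n]$. Sum \eqref{prob} over $k\ne l$, adding and subtracting the terms with $k=l$. Since $N^{-1}=\alpha/n$, we obtain
\begin{align}
\rC[\hat q_r,\hat q_t]&=\rE\big[w_r(\xi)w_t(\eta)\big(g_{r+t}(\xi+\eta)-g_r(\xi)g_t(\eta)\big)\big]\nonumber\\
&\qquad-\frac\alpha n\rE[w_r(\xi)w_t(\xi)g_{r+t}(2\xi)]+\frac\alpha n1_{\{r=t\}}\rE[\hat q_r].\label{cov}
\end{align}
Because $c_{r+t}(x+y)-c_r(x)-c_t(y)=-(x-r)(y-t)$, definition \eqref{def} yields
\begin{equation}\label{key}
g_{r+t}(x+y)-g_r(x)g_t(y)=-n^{-1}(x-r)(y-t)e^{-x-y}+n^{-2}h_{r,t}(x,y),
\end{equation}
where
\[
h_{r,t}(x,y)=\rho_{r+t}(x+y)-e^{-y}\rho_r(x)-e^{-x}\rho_t(y)-d_r(x)d_t(y).
\]
In \eqref{cov}, substitute \eqref{key} together with
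\[
g_{r+t}(2\xi)=e^{-2\xi}+n^{-1}d_{r+t}(2\xi),\qquad \rE[\hat q_r]=\rE[p_r(\xi)]+n^{-1}R_0(n,r).
\]
The result is \eqref{A3} for $r\ne t$ and the amended \eqref{A2} for $r=t$, in both cases with
\begin{equation}\label{R2}
R_2(n,r,t)=\rE[w_r(\xi)w_t(\eta)h_{r,t}(\xi,\eta)]-\alpha\rE[w_r(\xi)w_t(\xi)d_{r+t}(2\xi)].
\end{equation}
By Lemma~\ref{lem}, $|h_{r,t}|\le b_{r+t}+b_r+b_t+a_ra_t$ and $|d_{r+t}|\le a_{r+t}$. This proves \eqref{T2}, and with it Theorem~\ref{main}.\qed

\subsection*{Proof of Corollary \ref{cor}}

Only a comparison of constants is needed. The bounds in (iii) and (iv) are \eqref{T1} and \eqref{T2} at $r=t=0$. The rest of \eqref{A4} is immediate from \eqref{T1} when $r\le1$. When $r\ge2$, it follows from $1+a_r\le r^2$, which gives $b_r\le r^4\le r^32^{r-1}$.

The sequences $a_m$ and $b_m$ are non-decreasing and $\alpha\le\beta$, so the bracket in \eqref{T2} is at most $B_u+\beta a_{2u}$, where $B_u=b_{2u}+2b_u+a_u^2$. Here $B_0=7$ and $B_1=18$. For $u\ge2$ we have $1+a_{2u}\le2u^2$, whence $B_u\le7u^4\le5u^32^u$. Also $a_{2u}\le1+2u^2\le2+5\cdot2^u$ for all $u\ge0$. The bracket is therefore at most
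\[
M_u:=12+5u^32^u+\beta(2+5\cdot2^u)\le L_2(u,\beta).
\]
For $u\ge1$, the inequalities $2\beta\le4\beta u$ and $\beta\le1+\beta^2$ give
\[
K_2(u,\beta)-M_u\ge\big((7u^3-5)2^u-4\big)+\beta^2\big(2^{2u+6}u^2-5\cdot2^u\big)\ge0.
\]
This proves the amended \eqref{A5}.\qed

\medskip
\noindent\textbf{Remark.} The lower bound in \eqref{A5} for $r=t=0$, and both bounds for $r=t=1$, also hold without amendment (i). Keeping \eqref{A2} as printed adds $\alpha(R_0(n,r)-R_1(n,r))$ to $R_2(n,r,r)$. By \eqref{R01} and Lemma~\ref{lem}, this has modulus at most $3\beta$ for $r=0$ and at most $\beta^2(\beta+4)$ for $r=1$. The bracket then grows to at most $7+4\beta\le M_0$ and $22+3\beta\le M_1$, respectively.

\section{Counterexamples to the printed statement}\label{counter}

Each example has $q_1\le1/4$ and carries the number of the amendment that it justifies.

\medskip
\noindent\textbf{(i)} Take equiprobable boxes, fix $n\ge4$ and let $N\to\infty$, so that $\xi\equiv\alpha=\beta\to0$. We have $d_2(0)=-1$ and $\rho_2(0)=0$. By \eqref{T2} and \eqref{R01}, the quantity that the printed \eqref{A2} calls $R_2(n,2,2)$ equals
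\[
R_2(n,2,2)+\alpha\big(R_0(n,2)-R_1(n,2)\big)=-\tfrac12\beta^3+o(\beta^3).
\]
Inequality \eqref{A5} would make it $O(\beta^4)$.

\medskip
\noindent\textbf{(ii)} By \eqref{key}, $h_{1,2}(0,0)=n^2(g_3(0)-g_1(0)g_2(0))+2n=2$. In the same limit as in (i), formula \eqref{R2} gives $R_2(n,1,2)=\beta^3+o(\beta^3)$. The printed \eqref{A5} would make it $O(\beta^4)$.

\medskip
\noindent\textbf{(iii)} Take $n=32$ and four equiprobable boxes, so that $\xi\equiv8$. For $r=0$, the first two terms on the right of \eqref{A1} cancel. Hence $R_1(32,0)=32^2(3/4)^{32}>0$.

\medskip
\noindent\textbf{(iv)} For $n\ge8$, take four boxes of probability $1/4-1/n$ and four of probability $1/n$, so that $\alpha=n/8$. Since $|h_{0,0}|\le7$ and $d_0\le0$, formula \eqref{R2} gives
\[
R_2(n,0,0)\ge-7-\frac n{16}\,d_0(2).
\]
By \eqref{def} and Lemma~\ref{lem}, $d_0(2)\to-2e^{-2}$ as $n\to\infty$. Thus $R_2(n,0,0)\to\infty$, whereas $K_2(0,\beta)=8$.

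\end{document}
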